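# Dirichlet–Neumann Averaging on Curved Domains: Equivalence in the Plane, Singularity in Space

Claude

*Autonomous unpublished manuscript*

**MSC Codes:** 60G15, 60G30, 60G60, 35K08, 65C20

**Abstract.** Dirichlet–Neumann averaging (DNA) removes boundary artefacts from the sampling of Matérn fields on boxes. We ask whether, on a curved domain, a realisation of the averaged field can be told apart from a true Matérn field. Our first result settles this for every smooth bounded domain, all Matérn parameters and all averages of Dirichlet, Neumann and Robin fields. The two laws are equivalent if the domain is planar and the Dirichlet field has weight exactly one half. In every other case with $d\ge2$ they are mutually singular. Our second result gives the exact size of the discrepancy. In the plane, the Kullback–Leibler divergence of DNA is asymptotically proportional to the correlation length times the bending energy of the boundary, so DNA becomes exact in total variation without any domain extension. In three dimensions, the divergence available from $n$ observations grows like $\log n$, with a coefficient determined by the Willmore energy and the Euler characteristic of the boundary. We also show that a single corner, convex or not, destroys equivalence for the two-field average in the plane.

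---

A Gaussian random field (GRF) with Matérn covariance solves a fractional elliptic stochastic partial differential equation (SPDE) on $\mathbb R^d$. The sampling method of Lindgren, Rue and Lindström [11] solves this equation on a bounded domain $D$ instead, and the boundary condition that has to be added distorts the field. The usual responses are to enlarge the domain or to tune a Robin coefficient [6, 14]. The authors in [8] bound the resulting pointwise covariance error in terms of the size of the extension.

Kutri and Scheichl [10] proposed to average independent solutions with different boundary conditions. On a box, they show that an average of $2^d$ fields has a periodised Matérn covariance. For other domains they report experiments with two fields, one Dirichlet and one Neumann. The marginal variance appears constant on a disc and in the convex parts of an irregular domain, but not at non-convex corners. We know of no analysis of the method on such domains.

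Pointwise covariances do not determine whether a sampler is safe to use, since derivatives, prediction errors and likelihoods depend on its fine structure. We therefore compare the laws of the fields. Bolin and Kirchner [2] characterise equivalence between SPDE fields with Dirichlet conditions and different coefficients. Schröfl and Floerchinger [15] vary the boundary condition for the massive free field, which lies below the Matérn range when $d\geq 2$. They show that two different Robin fields have finite relative entropy only for $d<3$. Neither result concerns averages, and neither identifies a sampler whose law is equivalent to the stationary Matérn law up to the boundary.

Our first main result, Proposition 2.4, concerns the relative covariance error $T$ of DNA on a smooth domain. With $\kappa$ proportional to the inverse correlation length, its singular values satisfy
$$\sigma_n(T)\asymp\frac1{\kappa+n^{1/(d-1)}} .$$
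In every dimension, all linear functionals of the field thus have the correct variance up to a factor $1+O(\kappa^{-1})$. The laws, however, are equivalent only for $d=2$, and no choice of weights or Robin coefficients changes this.

The second main result, Proposition 2.7, provides the constants. For example, for the standard planar model with smoothness $\nu=1$ and boundary curvature $H$, the Kullback–Leibler divergence and the total variation distance between the laws of the entire fields satisfy
$$\mathrm{KL}\sim\frac{25}{128\,\kappa}\int_{\partial D}H^2,\qquad \mathrm{TV}\sim\sqrt{\mathrm{KL}/\pi},\qquad \kappa\to\infty .$$
For any single Dirichlet, Neumann or Robin condition, the total variation distance equals one.

The proofs start from the classical boundary expansion of the heat kernel [7, 12]. That odd reflections enter the Dirichlet and Neumann kernels with opposite signs is known from the multiple reflection expansion [1, 3]. The closest relative of our three-dimensional formula is Miyanishi's Weyl law for the Neumann–Poincaré operator [13], which involves the same two geometric invariants.

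Section 1 fixes the setting and recalls how Gaussian laws are compared. Section 2 contains the results: error estimates in Section 2.1, exact constants in Section 2.2 and corners in Section 2.3. Section 3 evaluates the formulas in examples. Two computations are deferred to the Appendix.

## 1 Preliminaries

Unless stated otherwise, $D\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary. We write $W_q$ for the second fundamental form at $q\in\partial D$, positive for a ball, and $H=\operatorname{tr}W$. The $L^2(D)$ pairing is $\langle\cdot,\cdot\rangle$, singular values are $\sigma_1\ge\sigma_2\ge\dots$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Fourier transforms are $\widehat F(\xi)=\int F(z)e^{-i\xi\cdot z}\,dz$.

For $x,y\in\overline D$, let $r,r'$ be their distances to $\partial D$, and put $\varrho=|x-y|+r+r'$. If $\varrho$ is small, let $q$ be the boundary point nearest to $y$, and write the one nearest to $x$ as $\exp_qz$ with $z\in T_q\partial D$. We fix a smooth cut-off $\chi(|z|,r,r')$ with small support, equal to one near the origin.

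A *boundary chart* $(\zeta,r)$ consists of geodesic normal coordinates $\zeta$ on $\partial D$ and the signed distance $r$. If $x=(\zeta,r)$ and $y=(\zeta',r')$, then in a suitable orthonormal frame
$$z=B(\zeta')(\zeta-\zeta')+O(|\zeta-\zeta'|^2),\qquad B(0)=I. \tag{1.1}$$

Let $G_t(z)$ and $g_{0,t}(\rho)$ be the heat kernels of $\mathbb R^{d-1}$ and $\mathbb R$. For $k\in\mathbb Z$ we define $g_{k,t}$ through the relation $g_{k+1,t}(\rho)=\int_\rho^\infty g_{k,t}$.

### 1.1 Problem Setting

Fix $\nu>0$, and put $s=\nu+d/2>1$ and $\kappa=\sqrt{2\nu}/\ell$, where $\ell$ is the correlation length. Up to a constant factor, which we omit from all fields, the Matérn field on $D$ is the centred GRF with covariance operator
$$\mathcal C=1_D(\kappa^2-\Delta_{\mathbb R^d})^{-s}1_D .$$
We denote its law on $L^2(D)$ by $\mathbb P$.

**Definition 1.1** – *Boundary Average* –
Let $\Delta_0$ be the Dirichlet Laplacian on $D$. For $i=1,\dots,J$, let $\Delta_i$ be the Laplacian with boundary condition $\partial_nu+\gamma_iu=0$, where $\gamma_i\in C^\infty(\partial D;\mathbb R)$ and $n$ is the outer normal. Given weights $w_i\ge0$ with sum one, the *boundary average* is the centred GRF with covariance
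$$\widetilde{\mathcal C}=\sum_{i=0}^Jw_i(\kappa^2-\Delta_i)^{-s}$$
and law $\widetilde{\mathbb P}$. It is *balanced* if $w_0=1/2$, and we then put $\gamma=2\sum_{i\ge1}w_i\gamma_i$.

A realisation is obtained as $\sum_i\sqrt{w_i}\,u_i$, where the $u_i$ solve $(\kappa^2-\Delta_i)^{s/2}u_i=\mathcal W_i$ with independent white noises. The *DNA field* is the balanced average with $J=1$ and $\gamma_1=0$.

We fix $\kappa_0>0$ such that all $\kappa_0^2-\Delta_i$ are positive definite, and assume $\kappa\ge\kappa_0$. If all $\gamma_i\ge0$, then $\kappa_0$ is arbitrary. Constants in $\lesssim$ and $\asymp$ may depend on $D,\nu,\kappa_0,w_i,\gamma_i$, but not on $\kappa$.

Let $p_t^i$ be the heat kernel of $\Delta_i$ and $p_t$ that of $\mathbb R^d$. The covariance error $\mathcal E=\widetilde{\mathcal C}-\mathcal C$ is
$$\mathcal E=\int_0^\infty E_t\,\frac{dt}t,\qquad E_t=\frac{t^se^{-\kappa^2t}}{\Gamma(s)}\,e_t,\qquad e_t=\sum_iw_ip^i_t-p_t. \tag{1.2}$$
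By the spectral theorem and elliptic regularity, each derivative of $e_t$ is $O(e^{\lambda t})$ on $\overline D\times\overline D$ for $t\ge1$, with some $\lambda<\kappa_0^2$.

### 1.2 Comparison of Gaussian Laws

For an open set $U$ and $\omega>0$, let $H^s_\omega(U)$ be the Sobolev space with norm $\inf\|(\omega^2-\Delta)^{s/2}\tilde v\|_{L^2}$, where the infimum runs over all extensions $\tilde v$ to the whole space. The Cameron–Martin space of $\mathbb P$ is $V=H^s_\kappa(D)$. Its dual $V'$ is the completion of $L^2(D)$ under $\|f\|^2_{V'}=\langle\mathcal Cf,f\rangle$. It consists of the linear observations of the Matérn field and includes point values.

The *relative error* $T$ is defined by
$$(Tf,g)_{V'}=\langle\mathcal Ef,g\rangle .$$
We regard all kernels as operators $V'\to V$, and so identify $T$ with $\mathcal E$. The Hilbert–Schmidt norm of a kernel is then its norm in $V\otimes V$.

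We use the Feldman–Hájek theorem in the following form [5, Chapter 2]. If the quadratic forms of $\mathcal C$ and $\widetilde{\mathcal C}$ are comparable and $T$ is Hilbert–Schmidt, then $\mathbb P$ and $\widetilde{\mathbb P}$ are equivalent. Otherwise they are mutually singular. In the first case, with $\tau_i$ the eigenvalues of $T$ and $Z_i$ independent standard normal variables under $\mathbb P$,
$$\log\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\frac12\sum_i\Big(\frac{\tau_iZ_i^2}{1+\tau_i}-\log(1+\tau_i)\Big),\qquad \mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\frac12\sum_i\big(\tau_i-\log(1+\tau_i)\big). \tag{1.3}$$

For $n$ linear observations, (1.3) holds with $T$ replaced by its compression to their span. We write $\mathrm{KL}_n$ for the supremum of this divergence over all $n$-dimensional subspaces of $L^2(D)$. When the forms are comparable, the supremum over subspaces of $V'$ is the same. Finally, $\mathrm{TV}=\sup_A|\widetilde{\mathbb P}(A)-\mathbb P(A)|$.

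### 1.3 Half-Line Profiles

Let $\|\cdot\|_{(\omega)}$ be the norm of $H^s_\omega(\mathbb R_+)\otimes H^s_\omega(\mathbb R_+)$, and put $\|\cdot\|_*=\|\cdot\|_{(1)}$. A function $f(\rho)$ is identified with the kernel $f(r+r')$. Define
$$M_k=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}g_{k,t}\,dt .$$
Changes of variables give
$$\|f(\lambda\,\cdot)\|_{(\lambda\omega)}=\lambda^{2s-1}\|f\|_{(\omega)},\qquad \frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\omega^2t}g_{k,t}\,dt=\omega^{1-2s-k}M_k(\omega\,\cdot). \tag{1.4}$$
In particular $\|g_{k,t}\|_*\lesssim t^{k/2-s}(1+t)^s$, so the integral defining $M_k$ converges absolutely in $\|\cdot\|_*$ for $k\ge1$.

The positive functions $M_1$ and $M_3$ are linearly independent. Otherwise $M_0''$ would be a positive multiple of $M_0$, and the decaying function $M_0$ would be an exponential. But $M_0$ is a one-dimensional Matérn kernel, with $M_0(\rho)\sim c\rho^{s-1}e^{-\rho}$ at infinity, and $s>1$.

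## 2 Averaging on Curved Domains

Consider first a half-space. Its Neumann and Dirichlet heat kernels are $p_t\pm G_t(z)g_{0,t}(r+r')$, so DNA is exact. At scale $\varepsilon$, a smooth boundary deviates from a flat one by a relative amount $\varepsilon$, and it is covered by about $\varepsilon^{1-d}$ cells. This suggests that the scale $\varepsilon\le\kappa^{-1}$ contributes $\varepsilon^{3-d}$ to $\|T\|^2_{\rm HS}$, which is summable over dyadic scales only if $d=2$. To make this precise, we need the first term that survives the averaging.

We call $K_\varepsilon\in C^\infty(\overline D\times\overline D)$, $0<\varepsilon\le1$, a *layer family* if, for all $\alpha,\beta,N$,
$$|\partial_x^\alpha\partial_y^\beta K_\varepsilon|\le C_{\alpha\beta N}\,\varepsilon^{-d-|\alpha|-|\beta|}(1+\varrho/\varepsilon)^{-N}.$$
A *profile* is a smooth function $F(q;z,r,r')$ which, with all its derivatives, decays rapidly in $z\in T_q\partial D$ and $r,r'\ge0$. It generates the layer family
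$$[F]_\varepsilon=\varepsilon^{-d}\chi\,F(q;z/\varepsilon,r/\varepsilon,r'/\varepsilon).$$

Put $j=1$ for a balanced average and $j=0$ otherwise. With all $g_{k,t}$ evaluated at $r+r'$, define
$$a_t=\begin{cases}(1-2w_0)\,G_t\,g_{0,t},&j=0,\\[2pt] \tfrac12\big[(H-2\gamma)(q)\,G_t\,g_{1,t}+W_q(\partial_z,\partial_z)G_t\;g_{3,t}\big],&j=1.\end{cases} \tag{2.1}$$
By homogeneity, $\chi a_{\varepsilon^2u}=\varepsilon^j[a_u]_\varepsilon$.

**Lemma 2.1.** There is a layer family $R_\varepsilon$ such that $e_{\varepsilon^2}=\varepsilon^j[a_1]_\varepsilon+\varepsilon^{j+1}R_\varepsilon$.

The proof is in Appendix A.

### 2.1 Error Estimates and the Role of the Dimension

We begin with the contribution of a single scale.

**Lemma 2.2.** Every layer family satisfies
$$\sigma_n(\varepsilon^{2s}K_\varepsilon)\lesssim(1+\kappa\varepsilon)^{2s}\min\big\{1,(\varepsilon^{1-d}/n)^{3/2}\big\}.$$
If $V$ or $V'$ is replaced by $L^2(D)$, the corresponding factor $(1+\kappa\varepsilon)^s$ may be replaced by $\varepsilon^s$.

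**Proof.** Let $\varpi=1+r/\varepsilon$, and let $X_m$ be $H^m(D)$ with squared norm $\sum_{|\alpha|\le m}\|\varpi^m(\varepsilon\partial)^\alpha v\|^2_{L^2}$. Fix an integer $m\ge s$. We have
$$(\kappa^2+|\xi|^2)^s\le(\kappa^2+\varepsilon^{-2})^s(1+\varepsilon^2|\xi|^2)^m .$$
An extension operator that is bounded on $H^0,\dots,H^m$ therefore shows that $X_m\to V$ has norm $\lesssim\varepsilon^{-s}(1+\kappa\varepsilon)^s$. The embedding $X_m\to L^2(D)$ has norm at most one.

Next we follow the usual proof of Maurin's embedding theorem. The Sobolev inequality on an interior cone of size comparable to $\varepsilon$ with vertex $x$ gives, for $|\alpha|\le m$,
$$|\varpi^m(\varepsilon\partial)^\alpha v(x)|^2\lesssim\varepsilon^{-d}\varpi(x)^{-2d}\|v\|^2_{X_{m+d}} .$$
The sum of the left-hand side over an orthonormal basis of $X_{m+d}$ is thus $\lesssim\varepsilon^{-d}\varpi(x)^{-2d}$. Integrating in $x$, we see that the contraction $X_{m+d}\to X_m$ has squared Hilbert–Schmidt norm $\lesssim\varepsilon^{1-d}$. Composing three such embeddings yields
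$$\sigma_n(X_{m+3d}\to X_m)\lesssim\min\{1,(\varepsilon^{1-d}/n)^{3/2}\}.$$

Finally, Schur's test applied to the kernels $\varpi(x)^{m+3d}\varpi(y)^m(\varepsilon\partial_x)^\alpha(\varepsilon\partial_y)^\beta K_\varepsilon$ shows that $K_\varepsilon:X_m'\to X_{m+3d}$ is uniformly bounded. The claim follows from the factorisation $V'\to X_m'\to X_{m+3d}\to X_m\to V$. ∎

For a lower bound we must exclude cancellation between the scales in (1.2).

**Lemma 2.3.** For every $n\ge1$ and $\kappa\ge\kappa_0$, there is an $n$-dimensional subspace of $C_c^\infty(D)$ on which
$$|\langle\mathcal Ef,f\rangle|\gtrsim\big(\kappa+n^{1/(d-1)}\big)^{-j}\|f\|^2_{V'} .$$

**Proof.** Since $\partial D$ is compact, it has a point $q_0$ with $W_{q_0}\ne0$. We work in a boundary chart at $q_0$. Fix an integer $m\ge s+1$, and put $p=d+2m-2s-j>d$ and $\mathcal E^{(m)}=\partial_{\zeta_1}^m\partial_{\zeta_1'}^m\mathcal E$. Integrating Lemma 2.1 in (1.2) gives
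$$|\mathcal E^{(m)}|\lesssim\varrho^{-p}, \tag{2.2}$$
and the remainder $R_\varepsilon$ and the times $t\geq1$ contribute only $O(\varrho^{1-p})$.

Substitute $t=\varepsilon^2u$ and let $(\kappa\varepsilon,\bar\zeta)\to0$. By (1.1) and dominated convergence,
$$\varepsilon^p\mathcal E^{(m)}(\bar\zeta+\varepsilon\zeta,\varepsilon r;\bar\zeta+\varepsilon\zeta',\varepsilon r')\longrightarrow\mathcal G:=\frac{(-1)^m}{\Gamma(s)}\int_0^\infty u^{s-1}\,\partial_{z_1}^{2m}a_u(q_0;\zeta-\zeta',r,r')\,du, \tag{2.3}$$
locally uniformly on $\{r,r'>0\}$. As $m>s$, the integral converges in $L^1(dz)$. By (1.4), its Fourier transform at $\xi=\omega\theta$, $|\theta|=1$, is $\xi_1^{2m}\omega^{1-2s-j}$ times
$$(1-2w_0)M_0\quad(j=0),\qquad\tfrac12\big[(H-2\gamma)(q_0)M_1-W_{q_0}(\theta,\theta)M_3\big]\quad(j=1),$$
evaluated at $\omega(r+r')$. By Section 1.3 this does not vanish identically, whatever the value of $\gamma$. The kernel $\mathcal G$ is real and symmetric, so there is a real $\phi\in C_c^\infty(\mathbb R^{d-1}\times\mathbb R_+)$ with $A:=\iint\mathcal G\,\phi\otimes\phi\ne0$.

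Let $\zeta^{(i)}$ run through the points of $L\varepsilon\mathbb Z^{d-1}$ with $|\zeta^{(i)}|\le\delta$, and define $f_i\in C_c^\infty(D)$ by
$$\langle f_i,v\rangle=\varepsilon^{m-s-d/2}\int\phi\Big(\frac{\zeta-\zeta^{(i)}}\varepsilon,\frac r\varepsilon\Big)\,\partial^m_{\zeta_1}v\;d\zeta\,dr .$$
By (2.3), we can fix $\delta$ so that $|\varepsilon^{-j}\langle\mathcal Ef_i,f_i\rangle-A|\le|A|/4$ whenever $\kappa\varepsilon\le\delta$. For large $L$ the supports are disjoint, and (2.2) gives
$$\sum_{k\ne i}|\langle\mathcal Ef_i,f_k\rangle|\lesssim\varepsilon^jL^{-p}.$$
Fix $L$ so that this sum is at most $\varepsilon^j|A|/4$. For $f=\sum c_if_i$, diagonal dominance gives $|\langle\mathcal Ef,f\rangle|\ge\varepsilon^j|A|\,|c|^2/2$.

Disjointness of the supports also gives $\|f\|_{L^2}\lesssim\varepsilon^{-s}|c|$ and $\|f\|_{H^{-m}(\mathbb R^d)}\lesssim\varepsilon^{m-s}|c|$. By interpolation, $\|f\|_{V'}\lesssim\|f\|_{H^{-s}(\mathbb R^d)}\lesssim|c|$. There are $\gtrsim\varepsilon^{1-d}$ functions $f_i$, so it suffices to take $\varepsilon$ to be a small multiple of $(\kappa+n^{1/(d-1)})^{-1}$. ∎

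The two lemmas combine to give the first main result.

**Proposition 2.4**
*The laws $\widetilde{\mathbb P}$ and $\mathbb P$ are equivalent if $d=2$ and the average is balanced. In all other cases they are mutually singular.*

*More precisely, an unbalanced average has $\mathrm{KL}_n\gtrsim n$. A balanced average satisfies $\widetilde{\mathcal C}\asymp\mathcal C$ as quadratic forms and, uniformly in $n\ge1$ and $\kappa\ge\kappa_0$,*
$$\sigma_n(T)\asymp\frac1{\kappa+n^{1/(d-1)}},\qquad \mathrm{KL}_n\asymp\begin{cases}\dfrac n{\kappa(\kappa+n)},&d=2,\\[8pt] \log(1+n/\kappa^2),&d=3,\\[4pt] \dfrac n{\kappa^2+n^{2/(d-1)}},&d\ge4.\end{cases} \tag{2.4}$$

**Proof.** In the unbalanced case, Lemma 2.3 provides $n$-dimensional compressions of $T$ whose eigenvalues are all bounded away from zero. Hence $\mathrm{KL}_n\gtrsim n$, and $T$ is not Hilbert–Schmidt.

In the balanced case, the lower bound for $\sigma_n(T)$ follows from Lemma 2.3 and the min-max principle. For the upper bound, write $T=\sum T_\varepsilon$ over $\varepsilon=1,\frac12,\frac14,\dots$. Here $T_\varepsilon$ is the part of (1.2) with $\varepsilon^2/4<t\le\varepsilon^2$, and $T_1$ also includes $t>1$. By Lemma 2.1 and the bound following (1.2), $T_\varepsilon$ equals $\varepsilon^{2s+1}e^{-\kappa^2\varepsilon^2/4}$ times a layer family, uniformly in $\kappa$. Lemma 2.2 gives
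$$\sigma_n(T_\varepsilon)\lesssim\varepsilon\,e^{-\kappa^2\varepsilon^2/8}\min\big\{1,(\varepsilon^{1-d}/n)^{3/2}\big\}.$$
Summing over $\varepsilon$, we obtain $\|T\|\lesssim\kappa^{-1}$.

Now let $0<h<1$. For $\varepsilon>h$, truncate the singular value decomposition of $T_\varepsilon$ at rank $\lceil\varepsilon^{1-d}(\varepsilon/h)^{3/4}\rceil$. The discarded part has norm $\lesssim h(h/\varepsilon)^{1/8}$ and Hilbert–Schmidt norm $\lesssim\varepsilon^{(3-d)/2}(h/\varepsilon)^{3/4}$. Let $S_h$ be the sum of the truncations, and put $T^h=\sum_{\varepsilon>h}T_\varepsilon$. Summing geometric series gives
$$\operatorname{rank}S_h\lesssim h^{1-d},\qquad\|T-T^h\|+\|T^h-S_h\|\lesssim h,\qquad\|T^h-S_h\|_{\rm HS}\lesssim1\ \text{ if }d=3. \tag{2.5}$$
Thus $\sigma_n(T)\lesssim n^{-1/(d-1)}$, which proves the first part of (2.4).

Choose $\kappa_1$ with $\|T\|\le1/2$ for $\kappa\ge\kappa_1$. Then $\widetilde{\mathcal C}\asymp\mathcal C$ for these $\kappa$. For $\kappa_0\le\kappa\le\kappa_1$, the spectral theorem shows that both forms are comparable to their values at $\kappa_1$. The spectrum of $T$ therefore stays in a fixed compact subset of $(-1,\infty)$, on which $\tau-\log(1+\tau)\asymp\tau^2$.

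Compression does not increase singular values, and compression to the leading eigenvectors preserves the first $n$ of them. Hence $\mathrm{KL}_n\asymp\sum_{i\le n}\sigma_i(T)^2$, which gives the second part of (2.4). The sums are bounded in $n$ exactly when $d=2$, and the Feldman–Hájek theorem completes the proof. ∎

Even when the laws are singular, balanced averages reproduce second-order quantities well.

**Corollary 2.5.** For a balanced average in any dimension,
$$\sup_{0\ne f\in V'}\bigg|\frac{\operatorname{Var}_{\widetilde{\mathbb P}}f}{\operatorname{Var}_{\mathbb P}f}-1\bigg|\asymp\frac1\kappa .$$
Moreover, along any sequence of observation sets for which kriging is consistent, kriging of Matérn data with the covariance $\widetilde{\mathcal C}$ is asymptotically optimal, uniformly over all linear targets on $\overline D$.

**Proof.** The supremum equals $\sigma_1(T)$. By [9, Theorem 3.8], the ratio of the mean squared prediction errors tends to one uniformly if the two Cameron–Martin norms are equivalent and $T$ is compact. Proposition 2.4 gives both conditions. ∎

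### 2.2 Connection to the Bending and Willmore Energies

In this section the average is balanced. We first compute the Hilbert–Schmidt norm of a single scale. Hats denote Fourier transforms in $z$.

**Lemma 2.6.** Let $F$ be a profile. Let $\varepsilon\to0$, either with $\kappa=1/\varepsilon$ and $\lambda=1$, or with $\kappa$ fixed and $\lambda=0$. Then, with $\omega^2=\lambda+|\xi|^2$,
$$\varepsilon^{d-1}\big\|\varepsilon^{2s}[F]_\varepsilon\big\|^2_{\rm HS}\longrightarrow(2\pi)^{1-d}\int_{\partial D}\int_{T_q\partial D}\|\widehat F(q;\xi,\cdot,\cdot)\|^2_{(\omega)}\,d\xi\,dq .$$

**Proof.** We first show that a fixed $\kappa$ may be replaced by any fixed $\kappa'>\kappa$. The difference of the two Matérn covariance operators maps $V'$ boundedly into $H^{s+2}(D)$, hence compactly into $V$. The difference of their inverses is then compact as well. By Ehrling's lemma, for every $\delta>0$,
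$$\|v\|^2_{H^s_\kappa(D)}\le\|v\|^2_{H^s_{\kappa'}(D)}\le(1+\delta)\|v\|^2_{H^s_\kappa(D)}+C_\delta\|v\|^2_{L^2(D)} .$$
Take tensor squares of these forms. The terms containing an $L^2$ factor vanish in the limit, by the last part of Lemma 2.2. So the upper and lower limits do not depend on $\kappa$, and in both regimes we may take $\kappa$ as large as we wish.

Next we localise. Given $\delta>0$, choose finitely many smooth $\psi_i$ with $\sum\psi_i^2=1$ on $\mathbb R^d$. Let $\psi_0$ vanish near $\partial D$, and let each other $\psi_i$ have compact support in a boundary chart of diameter $\delta$. Consider the map $v\mapsto(\psi_iv)_i$, its left inverse $(v_i)_i\mapsto\sum\psi_iv_i$, and the changes of variables into and out of each chart, preceded by cut-offs with values in $[0,1]$.

On the spaces $H^m_\kappa(\mathbb R^d)$ with $m\geq0$ an even integer, each of these maps has norm at most $1+C\delta+C_\delta/\kappa$. This follows from the product and chain rules, because the metric in a chart is within $O(\delta)$ of the Euclidean one. Complex interpolation gives the same bound for $H^s_\kappa$. The maps are local, so the bound passes to the spaces of restrictions and to their tensor products.

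The part of $[F]_\varepsilon$ where $\varrho$ is bounded below is $O(\varepsilon^N)$ for every $N$, with all derivatives. Replacing $z$ by its linear part (1.1), and $\psi_i(\zeta',r')$ by $\psi_i(\zeta',0)$, changes $\psi_i(y)[F]_\varepsilon$ by $\varepsilon$ times a layer family. Both errors are negligible by Lemma 2.2. Up to a factor $1+O(\delta)$, it therefore suffices to sum over $i\ge1$ the squared half-space norms of
$$\varepsilon^{2s-d}\,\Phi_i\Big(\zeta';\frac{\zeta-\zeta'}\varepsilon,\frac r\varepsilon,\frac{r'}\varepsilon\Big),\qquad\Phi_i=\psi_i(\zeta',0)\,F(\zeta';B(\zeta')z,r,r').$$

Let $\widetilde\Phi_i(\eta;\xi)$ be the Fourier transform of $\Phi_i$ in $(\zeta',z)$. At the tangential frequencies $(\xi/\varepsilon,\eta-\xi/\varepsilon)$, the kernel above has transform $\varepsilon^{2s-1}\widetilde\Phi_i(\eta;\xi,r/\varepsilon,r'/\varepsilon)$. Its squared norm, multiplied by $\varepsilon^{d-1}$, is thus
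$$(2\pi)^{2-2d}\iint\|\widetilde\Phi_i(\eta;\xi)\|^2_{H^s_{\omega_1}(\mathbb R_+)\otimes H^s_{\omega_2}(\mathbb R_+)}\,d\xi\,d\eta,$$
where $\omega_1^2=\kappa^2\varepsilon^2+|\xi|^2$ and $\omega_2^2=\kappa^2\varepsilon^2+|\xi-\varepsilon\eta|^2$. Since $\widetilde\Phi_i$ is a Schwartz function, dominated convergence replaces $\omega_1$ and $\omega_2$ by $\omega$. Apply Plancherel's theorem in $\eta$, sum over $i$ and let $\delta\to0$. As $B=I+O(\delta)$, this gives the claim. ∎

For $d=3$, let $k_1,k_2$ be the principal curvatures. For $d=2$, put $k_1=H$ and $k_2=0$. In both dimensions the error is governed by
$$\mathcal Q=\int_{\partial D}\Big(\big\|(H-2\gamma)M_1-\tfrac12HM_3\big\|_*^2+\tfrac18(k_1-k_2)^2\|M_3\|_*^2\Big)\,dq. \tag{2.6}$$
This is positive, since $M_1,M_3$ are independent and $H\not\equiv0$.

**Proposition 2.7**
*Let the average be balanced.*

*(i) If $d=2$ and $\kappa\to\infty$, then*
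$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\sim\frac{\mathcal Q}{32\,\kappa},\qquad\mathrm{TV}\sim\Big(\frac{\mathcal Q}{32\pi\kappa}\Big)^{1/2}.$$

*(ii) If $d=3$, $\kappa$ is fixed and $n\to\infty$, then*
$$\mathrm{KL}_n\sim\frac{\mathcal Q}{64\pi}\log n .$$

**Proof.** Put $b_u=u^sa_u/\Gamma(s)$. By Lemmas 2.1, 2.2 and 2.6 and polarisation, for fixed $u,u'>0$,
$$\varepsilon^{d-3}(E_{\varepsilon^2u},E_{\varepsilon^2u'})_{\rm HS}\longrightarrow\frac{e^{-\lambda(u+u')}}{(2\pi)^{d-1}}\iint(\widehat b_u,\widehat b_{u'})_{(\omega)}\,d\xi\,dq. \tag{2.7}$$

(i) Take $\varepsilon=1/\kappa$. Lemma 2.2 gives $\kappa^{1/2}\|E_{u/\kappa^2}\|_{\rm HS}\lesssim u^{1/4}e^{-u/2}$ for $u\le\kappa^2$, and larger times contribute an exponentially small amount. We may therefore integrate (2.7) against $du\,du'/(uu')$. By (1.4),
$$\kappa\|T\|^2_{\rm HS}\longrightarrow\frac1{2\pi}\int_{\partial D}\int_{\mathbb R}\frac1{4\omega^2}\Big\|(H-2\gamma)M_1-H\frac{\xi^2}{\omega^2}M_3\Big\|_*^2\,d\xi\,dq=\frac{\mathcal Q}8 .$$
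For the last equality, substitute $\xi=\tan\vartheta$ and note that $\sin^2\vartheta$ has mean $1/2$ and variance $1/8$. Since $\|T\|\lesssim\kappa^{-1}$, formula (1.3) gives $\mathrm{KL}\sim\|T\|^2_{\rm HS}/4$.

Let $Y$ be the log-likelihood ratio in (1.3). Under $\mathbb P$ it has mean $O(\kappa^{-1})$ and variance $\varsigma^2\sim2\,\mathrm{KL}$. As $\|T\|/\|T\|_{\rm HS}\to0$, Lyapunov's theorem shows that $Y/\varsigma$ is asymptotically standard normal. Now $\mathrm{TV}=\mathbb E(1-e^Y)_+$, and $(1-e^Y)_+\le|Y|$ provides uniform integrability. Hence $\mathrm{TV}\sim\varsigma/\sqrt{2\pi}$.

(ii) Consider the Ky Fan norm $N_n(T)=(\sum_{i\le n}\sigma_i(T)^2)^{1/2}$. By (2.4), $\sum\sigma_i(T)^3<\infty$, so (1.3) gives $\mathrm{KL}_n=N_n(T)^2/4+O(1)$. In (2.5), choose $h\asymp n^{-1/2}$ with $\operatorname{rank}S_h\le n$. Then $N_n(T-S_h)\lesssim\sqrt n\,h\lesssim1$, and so
$$N_n(T)=\|S_h\|_{\rm HS}+O(1)=\|T^h\|_{\rm HS}+O(1)=\Big\|\int_{1/n}^1E_t\,\frac{dt}t\Big\|_{\rm HS}+O(1).$$

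By Lemma 2.2, $E_t$ has norm $\lesssim t^{1/2}$ and trace norm $\lesssim t^{-1/2}$. Hence $|(E_t,E_{t'})_{\rm HS}|\lesssim(t/t')^{1/2}$ for $t\le t'\le1$. By (2.7), the limit $\Psi(u)=\lim_{t\to0}(E_t,E_{ut})_{\rm HS}$ exists. Averaging in $\log t$ and using dominated convergence in $u$, we obtain
$$\frac{N_n(T)^2}{\log n}\longrightarrow\int_0^\infty\Psi(u)\,\frac{du}u .$$

For a unit vector $\theta$, put $\beta_u=\widehat b_u(q;\theta)$. Then $\widehat b_u(q;\omega\theta)=\omega^{-2s}\beta_{u\omega^2}(\omega\,\cdot)$, and (1.4) gives
$$\Psi(u)=\frac1{4\pi^2}\int_{\partial D}\int_{S^1}\int_0^\infty(\beta_{\omega^2},\beta_{u\omega^2})_*\,\frac{d\omega}\omega\,d\theta\,dq .$$
By Section 1.3, $\int\|\beta_u\|_*\,du/u$ is bounded uniformly in $q$ and $\theta$. Fubini's theorem yields
$$\int_0^\infty\Psi(u)\frac{du}u=\frac1{32\pi^2}\int_{\partial D}\int_{S^1}\big\|(H-2\gamma)M_1-W(\theta,\theta)M_3\big\|_*^2\,d\theta\,dq=\frac{\mathcal Q}{16\pi},$$
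because $W(\theta,\theta)$ has mean $H/2$ and variance $(k_1-k_2)^2/8$ on the circle. ∎

For the DNA field we have $\gamma=0$. Put $A_s=\|M_1-\frac12M_3\|_*^2+\frac18\|M_3\|_*^2$. Then
$$\mathcal Q=A_s\int_{\partial D}H^2\quad(d=2),\qquad\mathcal Q=A_s\int_{\partial D}H^2-\pi\|M_3\|_*^2\,\chi_{\rm E}(\partial D)\quad(d=3), \tag{2.8}$$
where $\chi_{\rm E}$ is the Euler characteristic and we have used the Gauss–Bonnet theorem. The integral is the bending energy of the curve for $d=2$, and four times the Willmore energy of the surface for $d=3$. Lemma A.1 evaluates the constants for integer $s$.

### 2.3 Corners

The bending energy blows up when a smooth curve approaches one with a corner. The next result shows that equivalence is indeed lost. Its proof uses the standard functional calculus on cones, for which see [4].

**Proposition 2.8**
*Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain that coincides, in a ball $B_R(0)$, with a sector $S$ of angle $\theta\in(0,2\pi)\setminus\{\pi\}$. For all $\nu,\kappa>0$, the DNA field and the Matérn field have mutually singular laws.*

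**Proof.** Suppose not. Then $T$ is compact, and $(\kappa^2-\Delta_i)^{-s/2}:V'\to L^2(D)$ is bounded for $i=0,1$.

Let $\Lambda=\mathbb N_0\cup\frac\pi\theta\mathbb N_0$. Choose a real $b\in C_c^\infty(0,\theta)$ with $\widehat b(0)=1$ and $\widehat b=0$ on $\Lambda\cap(0,2s]$. Call a real $a\in C_c^\infty(0,\infty)$ *admissible* if $\int a(r)r^{2l+1}dr=0$ for all integers $0\le l\le s$. Its Hankel transforms $a_\mu(k)=\int a(r)J_\mu(kr)\,r\,dr$ are then $O(k^{2s})$ as $k\to0$, uniformly over $\mu=0$ and $\mu>2s$. For these $\mu$, the numbers
$$Q_\mu(a)=\int_0^\infty k^{1-2s}a_\mu(k)^2\,dk$$
are therefore bounded.

In polar coordinates, put $f=a(r)b(\vartheta)$ and $f_\varepsilon=\varepsilon^{-s-1}f(\cdot/\varepsilon)$. Consider the Laplacian on $\mathbb R^2$, or on $S$ with either boundary condition, and let $b_\mu$ be the coefficients of $b$ in its orthonormal angular eigenbasis. If $k^{2s}F(k)$ is bounded and tends to $c$ at infinity, separation of variables and dominated convergence give
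$$\langle F(\sqrt{-\Delta})f_\varepsilon,f_\varepsilon\rangle\longrightarrow c\sum|b_\mu|^2Q_\mu(a)\qquad(\varepsilon\to0). \tag{2.9}$$
In particular, $f_\varepsilon$ is bounded in $V'$ and tends to zero in $H^{-s-1}(\mathbb R^2)$. It thus tends weakly to zero in $V'$, and $\langle\mathcal Ef_\varepsilon,f_\varepsilon\rangle\to0$.

Split $(\kappa^2+k^2)^{-s}=F_1+F_2$ into even functions, with $\widehat F_1$ supported in $[-R/2,R/2]$ and $F_2$ a Schwartz function. By finite propagation speed for the wave equation, $F_1(\sqrt{-\Delta_i})f_\varepsilon$ is the same on $D$ and on $S$ for small $\varepsilon$. The contribution of $F_2$ on $D$ tends to zero, since $(\kappa^2-\Delta_i)^sF_2(\sqrt{-\Delta_i})$ is compact and $(\kappa^2-\Delta_i)^{-s/2}f_\varepsilon$ tends weakly to zero. Hence (2.9) gives
$$\frac1{2\theta}\sum_{l\in\mathbb Z}|\widehat b(l\pi/\theta)|^2\,Q_{|l|\pi/\theta}(a)=\frac1{2\pi}\sum_{l\in\mathbb Z}|\widehat b(l)|^2\,Q_{|l|}(a).$$
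In other words, $c_0Q_0(a)+\sum_{\mu\in\Lambda,\,\mu>2s}c_\mu Q_\mu(a)=0$ for all admissible $a$, where $\sum|c_\mu|<\infty$ and $c_0=\frac1{2\theta}-\frac1{2\pi}\ne0$.

For $0<\operatorname{Re}w<1/2$, the Mellin transform of $J_\mu$ gives
$$\int_0^\infty k^{w-1}a_\mu(k)\,dk=2^{w-1}\frac{\Gamma(\frac{\mu+w}2)}{\Gamma(\frac{\mu-w}2+1)}\int_0^\infty a(r)r^{1-w}\,dr,$$
and this extends analytically to $\operatorname{Re}w>-2s$. Plancherel's theorem on $\operatorname{Re}w=1-s$ yields
$$Q_\mu(a)=\frac{4^{-s}}{2\pi}\int_{\mathbb R}m_\mu(\tau)\,|a^\sharp(\tau)|^2\,d\tau,\qquad m_\mu(\tau)=\prod_\pm\frac{\Gamma(\frac{\mu+1-s\pm i\tau}2)}{\Gamma(\frac{\mu+1+s\pm i\tau}2)},$$
with $a^\sharp(\tau)=\int a(r)r^{s-i\tau}dr$.

Polarising with an admissible $a\ne0$ and its dilates shows that the integrable function $|a^\sharp|^2\sum c_\mu m_\mu$ has zero Fourier transform. Since $a^\sharp$ is entire, $c_0m_0=-\sum_{\mu>2s}c_\mu m_\mu$ almost everywhere on $\mathbb R$. The right-hand side is holomorphic for $|\operatorname{Im}\tau|<s+1$, because these $m_\mu$ are holomorphic there and, by Stirling's formula, locally bounded uniformly in $\mu$. But $m_0$ has a pole at $i\tau=s-1$. This is a contradiction. ∎

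## 3 Examples

The values below come from the formulas of Section 2. They concern the continuous fields and do not include any discretisation error.

**The standard planar model.** For $d=2$ and $\nu=1$ we have $s=2$, and Lemma A.1 gives
$$\|M_1\|_*^2=6,\qquad(M_1,M_3)_*=14,\qquad\|M_3\|_*^2=38,\qquad A_2=\tfrac{25}4 .$$
This is the origin of the constant $25/128$ in the introduction. On the unit disc, $\mathrm{TV}\sim\frac58\kappa^{-1/2}$.

Minimising (2.6) over $\gamma$ gives $\gamma=-H/12$ and replaces $75/12$ by $73/12$. Among all boundary averages with fixed weights and coefficients, the asymptotic divergence of plain DNA is therefore within a factor $75/73$ of the optimum.

**The marginal variance.** We have $g_{1,t}(0)=1/2$, $g_{3,t}(0)=t/2$ and $W(\partial_z,\partial_z)G_t(0)=-HG_t(0)/(2t)$. So $a_t=(H-4\gamma)G_t(0)/8$ at $x=y=q$. For a balanced average, Lemma 2.1 then gives
$$\frac{\widetilde{\mathcal C}(q,q)}{\mathcal C(q,q)}=1+\frac{\sqrt\pi\,\Gamma(\nu+\frac12)}{4\,\Gamma(\nu)}\,\frac{(H-4\gamma)(q)}\kappa+O(\kappa^{-2}),\qquad q\in\partial D .$$
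The constant variance observed on the unit disc in [10] is therefore only approximate for large $\kappa$. For the parameters used there, $\nu=1$ and $\ell=0.2$, the leading correction at the boundary is $\pi/(8\kappa)\approx5.6\%$. The choice $\gamma=H/4$ removes this term, but for $\nu=1$ it increases $\mathcal Q$.

**The exponential covariance in space.** For $d=3$ and $\nu=1/2$ we again have $s=2$. On a ball, (2.8) gives $\mathcal Q=24\pi$, so that $\mathrm{KL}_n\sim\frac38\log n$ for every radius and correlation length. Although the laws are singular, (2.4) shows that $n=o(\kappa^2)$ fixed observations cannot distinguish them as $\kappa\to\infty$.

At the value $s=1$, which lies outside the Matérn range, the expression $\mathcal Q/(16\pi)$ from (2.8) becomes $\big(\frac34\int H^2-2\pi\chi_{\rm E}\big)/(32\pi)$. This is four times the constant in Miyanishi's law for the squared Neumann–Poincaré eigenvalues [13].

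**Comparison with the box.** For the $2^d$-field average of [10] on $(0,1)^d$, the error kernel is $\sum_{\eta\in\mathbb Z^d\setminus\{0\}}\varphi(x-y+2\eta)$, where $\varphi$ is the Matérn covariance. It is smooth on $\overline D\times\overline D$, and its derivatives are exponentially small in $\kappa$. Thus $T$ is Hilbert–Schmidt, and the forms are comparable by the argument in Proposition 2.4. On a box the laws are therefore equivalent in every dimension. For $d\ge3$, no boundary average on a smooth bounded domain has this property.

## References

[1] R. Balian and C. Bloch. Distribution of eigenfrequencies for the wave equation in a finite domain I. *Ann. Physics* 60 (1970).

[2] D. Bolin and K. Kirchner. Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli* 29 (2023).

[3] M. Bordag, D. Vassilevich, H. Falomir and E. M. Santangelo. Multiple reflection expansion and heat kernel coefficients. *Phys. Rev. D* 64 (2001), 045017.

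[4] J. Cheeger and M. Taylor. On the diffraction of waves by conical singularities I. *Comm. Pure Appl. Math.* 35 (1982).

[5] G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. 2nd ed., Cambridge University Press, 2014.

[6] Y. Daon and G. Stadler. Mitigating the influence of the boundary on PDE-based covariance operators. *Inverse Probl. Imaging* 12 (2018).

[7] P. Greiner. An asymptotic expansion for the heat equation. *Arch. Rational Mech. Anal.* 41 (1971).

[8] U. Khristenko, L. Scarabosio, P. Swierczynski, E. Ullmann and B. Wohlmuth. Analysis of boundary effects on PDE-based sampling of Whittle–Matérn random fields. *SIAM/ASA J. Uncertain. Quantif.* 7 (2019).

[9] K. Kirchner and D. Bolin. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Ann. Statist.* 50 (2022). arXiv:2005.08904.

[10] R. Kutri and R. Scheichl. Dirichlet-Neumann averaging: The DNA of efficient Gaussian process simulation. arXiv:2412.07929.

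[11] F. Lindgren, H. Rue and J. Lindström. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B* 73 (2011).

[12] H. P. McKean and I. M. Singer. Curvature and the eigenvalues of the Laplacian. *J. Differential Geom.* 1 (1967).

[13] Y. Miyanishi. Weyl's law for the eigenvalues of the Neumann–Poincaré operators in three dimensions: Willmore energy and surface geometry. arXiv:1806.03657.

[14] L. Roininen, J. M. J. Huttunen and S. Lasanen. Whittle–Matérn priors for Bayesian statistical inversion with applications in electrical impedance tomography. *Inverse Probl. Imaging* 8 (2014).

[15] M. Schröfl and S. Floerchinger. Relative entropy and mutual information in Gaussian statistical field theory. arXiv:2307.15548.

## A Auxiliary Results

The existence of boundary expansions for heat kernels is classical [7, 12]. We include a construction because we need the second term off the diagonal, together with estimates for all derivatives.

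**Proof of Lemma 2.1.** We treat $y=(q,r')$ as a parameter, use $(z,r)$ as coordinates for $x$, and drop the index $t$.

*The model problem.* Put $\square=\partial_t-\Delta_z-\partial_r^2$ and $\psi_{\alpha,k}=\partial_z^\alpha G(z)\,g_k(r+r')$, so that $\square\psi_{\alpha,k}=0$. Let $\mathcal P$ be the span of the functions $r^ar'^b\psi_{\alpha,k}$ with $a,b\in\mathbb N_0$ and $k\in\mathbb Z$. Their Fourier–Laplace transforms in $(z,t)$ are
$$\tfrac12r^ar'^b(i\xi)^\alpha\omega^{-k-1}e^{-\omega(r+r')},\qquad\omega^2=\lambda+|\xi|^2 .$$
They are therefore linearly independent, as are the traces at $r=0$ of those with $a=0$. Each has *degree* $n=a+b+k-|\alpha|-d$, meaning that it is $t^{n/2}$ times a Schwartz function of $(z,r,r')/\sqrt t$ on $\{r,r'\ge0\}$.

The identities $z_lG=-2t\,\partial_lG$ and
$$2t\,g_k(\rho)=\rho\,g_{k+1}(\rho)+(k+1)\,g_{k+2}(\rho) \tag{A.1}$$
show that $\mathcal P$ is invariant under differential operators with polynomial coefficients. Moreover,
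$$\square(r^{a+1}\psi_{\alpha,k+1})=2(a+1)\,r^a\psi_{\alpha,k}-a(a+1)\,r^{a-1}\psi_{\alpha,k+1}.$$
Hence $\square$ maps $\mathcal P$ onto itself, and its kernel is spanned by the terms with $a=0$. Since $-\partial_r\psi_{\alpha,k+1}=\psi_{\alpha,k}$, the Dirichlet and Neumann problems for $\square$ with data from $\mathcal P$ are uniquely solvable in $\mathcal P$, degree by degree.

*The formal expansion.* Taylor expansion of the boundary and its normal gives
$$|x-y|^2=|z|^2+(r-r')^2+\Theta,\qquad\Theta=-(r+r')W_q(z,z)+O\big(|z|^2(|z|+r+r')^2\big).$$
Here $\Theta$ vanishes to second order in $z$, because $x-y$ is normal to the boundary when $z=0$. Expanding $e^{-\Theta/4t}$, we obtain $p\sim\sum p^{(l)}$ with $p^{(l)}$ homogeneous of degree $l-d$. Each factor $t^{-1}$ comes with at least two factors of $z$, so the Dirichlet and Neumann traces of the $p^{(l)}$ are traces of elements of $\mathcal P$. With $\mathsf W=W_q(\partial_z,\partial_z)$ and $U=(t\mathsf W+H/2)G=W_q(z,z)G/(4t)$,
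$$p^{(0)}=G\,g_0(r-r'),\qquad p^{(1)}=(r+r')\,U\,g_0(r-r').$$

Similarly $\Delta\sim\sum\Delta^{(l)}$, where $\Delta^{(0)}=\Delta_z+\partial_r^2$, and $\Delta^{(l)}$ has polynomial coefficients in $(z,r)$ and changes the degree by $l-2$. For each boundary condition we can now solve
$$\square v^{(l)}=\sum_{m=1}^l\Delta^{(m)}v^{(l-m)}$$
recursively for $v^{(l)}\in\mathcal P$ of degree $l-d$, requiring $\sum(p^{(l)}+v^{(l)})$ to satisfy the boundary condition in each degree. By uniqueness, the $v^{(l)}$ do not depend on the frame and are smooth in $q$.

*The remainder.* Let $P=p+\chi\sum_{l<L}v^{(l)}$. Fix $N$. If $L$ is large, then Taylor's theorem and Gaussian decay show that the residuals of $P$, in the heat equation and in the boundary condition, are $O(t^N)$ together with their derivatives up to order $N$ in $(t,x,y)$. This is uniform up to the boundary.

We remove the boundary residual by adding a term of the same size. It is the residual times a cut-off in $r$, with the appropriate sign, and with an extra factor $r$ in the Robin case. Let $f$ be the resulting interior residual. For $y\in D$, the difference $P-p$ tends uniformly to zero as $t\to0$. Duhamel's formula therefore gives
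$$p_t^i(\cdot,y)-P(t,\cdot,y)=-\int_0^te^{\tau\Delta_i}f(t-\tau,\cdot,y)\,d\tau .$$
Derivatives in $t$ and $y$ fall on $f$ and give $L^2(D)$ bounds uniform in $y$. The heat equation and elliptic regularity convert time derivatives into derivatives in $x$. Thus, for any $N'$, the difference is $O(t^{N'})$ in $C^{N'}(\overline D\times\overline D)$ once $L$ is large. Since $\varrho$ is bounded, it follows that $p^i-p-\chi(v^{(0)}+v^{(1)})$, taken at $t=\varepsilon^2$, is $\varepsilon^2$ times a layer family.

*The first two terms.* Use the sign $+$ for a Robin condition and $-$ for the Dirichlet condition. Then $v^{(0)}=\pm G\,g_0(r+r')$, which proves the case $j=0$.

The identity $\square p^{(1)}=\Delta^{(1)}p^{(0)}$ holds for all real $r'$. Replacing $r'$ by $-r'$ shows that
$$v^{(1)}=\pm(r-r')\,U\,g_0(r+r')+c^\pm,\qquad\square c^\pm=0 .$$
At $r=0$, the boundary conditions $u=0$ and $\partial_ru=\gamma_iu$ become
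$$c^-=-2r'Ug_0,\qquad-\partial_rc^+=2U(g_0+r'g_{-1})-2\gamma_i(q)\,G\,g_0 .$$
Eliminating the factor $t$ in $U$ by (A.1), we read off the solutions, with all $g_k$ evaluated at $r+r'$:
$$c^-=-r'HG\,g_0-\mathsf WG\,(r'^2g_1+r'g_2),\qquad c^+=-c^-+(H-2\gamma_i)\,G\,g_1+\mathsf WG\,g_3 .$$
For $w_0=1/2$, the weighted sum of the $v^{(0)}$ vanishes and that of the $v^{(1)}$ is (2.1). ∎

**Lemma A.1.** Let $s\in\mathbb N$. For all $\alpha,\beta\in\mathbb R$,
$$\|\alpha M_1+\beta M_3\|_*^2=s(\alpha+\beta)^2+\sum_{l=1}^{s-1}(s-l)\big(2\alpha+(4l^2+2)\beta\big)^2 .$$
In particular,
$$A_s=\frac{s^6}5-\frac{2s^4}3+\frac{73s^2}{60}-\frac{3s}8 .$$

**Proof.** We use the Wiener–Hopf factorisation of $(1-\partial^2)^s$. The map $(1-\partial)^s:H^s_1(\mathbb R)\to L^2(\mathbb R)$ is unitary, and both it and its inverse preserve support in $(-\infty,0]$. The norm of $H_1^s(\mathbb R_+)$ is therefore $\|(1-\partial)^sv\|_{L^2(\mathbb R_+)}$, and
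$$\|f\|_*^2=\int_0^\infty\rho\,|(1-\partial)^{2s}f(\rho)|^2\,d\rho .$$

Fourier inversion for $M_0$, followed by integration, gives $M_k(\rho)=-\operatorname{Res}_{a=1}a^{-k}(1-a^2)^{-s}e^{-a\rho}$. With $x=(1-a)/(1+a)$, it follows that
$$(1-\partial)^{2s}M_k=-\operatorname{Res}_{a=1}\Big(\frac{1+x}{1-x}\Big)^kx^{-s}e^{-a\rho}.$$
The functions $\phi_n=-\operatorname{Res}_{a=1}x^{-n}e^{-a\rho}$ vanish for $n\le0$. For $n\ge1$ they are the Laguerre functions $2(-1)^{n-1}e^{-\rho}L^{(1)}_{n-1}(2\rho)$, which satisfy $\int_0^\infty\rho\,\phi_n\phi_m\,d\rho=n\,\delta_{nm}$. The first formula now follows from
$$\frac{1+x}{1-x}=1+2\sum_{l\ge1}x^l,\qquad\Big(\frac{1+x}{1-x}\Big)^3=1+\sum_{l\ge1}(4l^2+2)x^l .$$
It gives $A_s=\frac38s+\sum_{l=1}^{s-1}(s-l)(6l^4-2l^2+\frac32)$, and evaluating the sum yields the stated polynomial. ∎
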